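# Three Curves Are Necessary and Sufficient for Distribution-Free, Constant-Factor Bandwidth Choice Under Nonnegative Correlation

Claude

*Autonomous unpublished manuscript*

We ask how many experimental units are needed to choose the bandwidth of a kernel estimate of a mean curve. Each of $m$ independent, identically distributed curves is observed at $n$ equally spaced points. The mean function is arbitrary. The errors within a curve have finite variance and an unknown, stationary, nonnegative correlation, and nothing more is assumed about their distribution. The *price* of an estimator is the largest possible ratio of its mean average squared error to that of the Hart–Wehrly kernel estimator with the best bandwidth. We consider bandwidths up to $1/4$ and symmetric Lipschitz kernels that are positive inside their support $[-1,1]$.

The smallest possible price has exact order $n$ for one curve and $\log n/\log\log n$ for two. For three or more curves it is bounded by a constant depending only on the kernel. The lower bounds hold for all estimators, and the upper bounds are attained by explicit choices of the bandwidth.

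Two curves remain insufficient when the errors are known to be uncorrelated with a known variance. The exact order is then $(\log n)^{4/9}$. We also show that, for every fixed $m\ge2$, the Hart–Wehrly criterion and leave-one-curve-out cross-validation have a price of order at least $\log n$.

KEY WORDS: Nonparametric regression; Repeated measurements; Correlated errors; Oracle inequality; Lower bound.

## 1. INTRODUCTION

Let a random sample of $m$ units yield the responses

$$y_a(x_i)=f(x_i)+\varepsilon_a(x_i),\qquad a=1,\dots,m,\quad i=1,\dots,n, \tag{1.1}$$

where errors on the same unit may be correlated. Hart and Wehrly (1986) studied kernel estimation of $f$ in this model, specifying only the first two moments of the errors. They showed that correlation can move the optimum bandwidth in either direction. They also proposed to estimate the correlation from the replicates and to minimize the resulting estimate of the mean average squared error (MASE). Their closing discussion leaves the efficacy of that proposal open and points to the difficulty of working with a single curve.

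Much is now known about bandwidth choice under further assumptions. For independent errors, Rice (1984) and Härdle and Marron (1985) established asymptotic optimality. Kneip (1994) gave finite-sample bounds for ordered smoothers with light-tailed errors, and Baraud (2000) treated selection among projections under moment conditions of order above two. Methods for a single curve with dependent errors restrict the mean function and the dependence; see Hall, Lahiri, and Polzehl (1995), Opsomer, Wang, and Yang (2001), and Benhenni, Girard, and Louhichi (2020).

For replicated curves, Rice and Silverman (1991) proposed cross-validation that deletes a whole curve. Hart and Wehrly (1993) and Xu and Huang (2012) proved optimality results for this method as the number of units tends to infinity. Benhenni and Degras (2011) extended the formulas for the optimum bandwidth, and Cai and Yuan (2011) found minimax rates over smoothness classes.

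These results do not say what can be guaranteed for a given small $m$ under a second-moment model. Here we determine this, up to constants, for nonnegative correlation. That case includes all the correlation functions in the numerical study of Hart and Wehrly (1986). We require a guarantee that holds for every $f$, every such correlation, and every error distribution, and that has no remainder term. It turns out that the MASE can be kept within a constant factor of the optimum, uniformly in $n$, if and only if $m\ge3$. To our knowledge, both this threshold and the orders for $m=2$ are new.

Section 2 fixes the model, and Section 3 describes the bandwidth selectors. The theorems are stated and discussed in Section 4. Section 5 constructs the examples that give the lower bounds, and Section 6 notes some limitations. The upper bounds are proved in the Appendix.

## 2. THE MODEL AND THE MEASURE OF PERFORMANCE

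Take $x_i=(i-\frac12)/n$. We identify a function with its vector of values at the design points and write

$$\langle u,v\rangle=n^{-1}\sum_i u_iv_i,\qquad \|u\|^2=\langle u,u\rangle .$$

The error vectors $\varepsilon_1,\dots,\varepsilon_m$ are independent and identically distributed, with mean zero and covariance matrix

$$\Sigma=\big(\sigma^2\rho(x_i-x_l)\big)_{i,l},\qquad \sigma>0,\quad\rho(0)=1,\quad \rho\ge0. \tag{2.1}$$

Let $\mathcal C$ be the set of all such covariance matrices. The vector $f$ is unrestricted.

The kernel $K$ is a symmetric density, Lipschitz on the real line, positive on $(-1,1)$, and zero elsewhere. The Epanechnikov kernel is an example. Bandwidths range over $H=[1/(2n),1/4]$, and we always write $b=nh$. Define

$$w_l=\int_{(l-1/2)/b}^{(l+1/2)/b}K(u)\,du,\qquad d_i=\sum_{l=1}^n w_{i-l},$$

and the $n\times n$ matrices $W_h=(w_{i-l})$ and $A_h=(w_{i-l}/d_i)$. If $\bar y$ is the mean of the $m$ curves, then $A_h\bar y$ is the boundary-modified estimator (3.1) of Hart and Wehrly (1986), evaluated at the design points. At $h=1/(2n)$ it equals $\bar y$.

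The letters $c$ and $C$ denote positive constants that may change from line to line. Unless otherwise stated they depend only on $K$, as do the constants implied by $\asymp$. The weights are nonnegative and symmetric, sum to 1, and satisfy

$$w_l=0\ \ (|l|\ge b+\tfrac12),\qquad w_l\le \frac Cb,\qquad |w_{l+1}-w_l|\le \frac C{b^2},\qquad w_l\ge \frac cb\ \ (|l|\le b/4). \tag{2.2}$$

Also $\frac12\le d_i\le1$, with $d_i=1$ when $h\le x_i\le1-h$.

The MASE and its minimum are

$$M(h)=E\|A_h\bar y-f\|^2,\qquad M^*(f,\Sigma)=\min_{h\in H}M(h).$$

They depend on the error distribution only through $\Sigma$. The *price* of an estimator $T$ on a set $\mathcal D$ of covariance matrices is the least $\Gamma$ such that

$$E\|T-f\|^2\le\Gamma\,M^*(f,\Sigma) \tag{2.3}$$

for every $f$, every $\Sigma\in\mathcal D$, and every centered error distribution with covariance $\Sigma$. The price of a data-based bandwidth $\hat h$ is that of $A_{\hat h}\bar y$. We write $\Gamma_{m,n}(\mathcal D)$ for the infimum of the price over all estimators, whether or not they are kernel estimators.

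## 3. DATA-BASED BANDWIDTHS

Put $r_a=y_a-\bar y$ and

$$\hat c(k)=(nm)^{-1}\sum_{a=1}^m\sum_{i=1}^{n-k}r_a(x_i)r_a(x_{i+k}).$$

The Hart–Wehrly criterion is

$$\hat M(h)=\|\bar y-A_h\bar y\|^2-\frac{\hat c(0)}m+\frac2{nm}\sum_{i,l}(A_h)_{il}\,\hat c(|i-l|). \tag{3.1}$$

If $\bar y_{-a}$ is the mean with unit $a$ omitted, the cross-validation criterion is

$$\mathrm{CV}(h)=m^{-1}\sum_a\|y_a-A_h\bar y_{-a}\|^2. \tag{3.2}$$

Our selector first builds a pilot estimate, which retains fine detail from one curve only when other curves reproduce it. The vectors $\phi_0=1$ and $\phi_k(x_i)=\sqrt2\cos(\pi kx_i)$, $1\le k<n$, are an orthonormal basis. Let $P_j$ be the projection onto the span of those with $k<2^j$. Then $P_j=I$ for $j\ge J=\lceil\log_2n\rceil$.

Given vectors $Z_0,\dots,Z_r$ and an integer $q\ge0$, define

$$S_k=\max_{1\le a\le r}\|P_{k+q}(Z_0-Z_a)\|,$$

$$\hat\jmath=\min\big\{j\ge0:\ \|(P_k-P_j)Z_0\|\le4S_k\ \text{ for all } j<k\le J\big\},\qquad \tilde f=P_{\hat\jmath}Z_0. \tag{3.3}$$

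For $m\ge3$, take $r=2$ and $q=0$, and let $Z_0,Z_1,Z_2$ be the means of three disjoint groups of $\lfloor m/3\rfloor$ curves. For $m=2$, take $r=1$, $Z_0=y_1$, $Z_1=y_2$, and $q=\lceil\frac14\log_2\log n\rceil$. In either case let

$$\hat h=\text{the smallest minimizer over }H\text{ of }\|A_h\bar y-\tilde f\|. \tag{3.4}$$

The procedure requires no knowledge of $f$, $\sigma$, or $\rho$. The triangle inequality gives

$$\|A_{\hat h}\bar y-f\|\le\min_{h\in H}\|A_h\bar y-f\|+2\|\tilde f-f\|. \tag{3.5}$$

Several ingredients have precedents. The comparisons in (3.3) follow Lepski (1990). Calibrating such comparisons by differences of independent data sets is a known device in inverse problems (Bauer and Lukas 2011). Harrach, Jahn, and Potthast (2020) studied inverse problems with replicates and only two moments, as $m\to\infty$. The use of independent groups to strengthen Chebyshev's inequality underlies median-of-means estimation (Lugosi and Mendelson 2019). Devroye and Lugosi (1996) used a minimum-distance step to obtain a universal bandwidth for density estimation.

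## 4. THE PRICE OF CHOOSING THE BANDWIDTH

The assumptions of Section 2 are in force in Theorems 1–3.

*Theorem 1.* There is an $n_0$, depending only on $K$, such that for $n\ge n_0$,

$$\Gamma_{1,n}(\mathcal C)\asymp n,\qquad \Gamma_{2,n}(\mathcal C)\asymp\frac{\log n}{\log\log n},\qquad \sup_{m\ge3}\Gamma_{m,n}(\mathcal C)\le C .$$

The upper bounds are attained by $h=1/(2n)$ when $m=1$ and by the bandwidth (3.4) when $m\ge2$.

*Proof.* The lower bounds are Examples 1 and 2 of Section 5. For the upper bounds, see the Appendix.

*Theorem 2.* For every $\sigma>0$ and $n\ge n_0$,

$$\Gamma_{2,n}(\{\sigma^2I\})\asymp(\log n)^{4/9},$$

and this order is attained by a data-based bandwidth.

*Proof.* See Example 3 and the Appendix.

*Theorem 3.* Fix $m\ge2$, and let $\hat h$ be a measurable minimizer over $H$ of (3.1) or of (3.2). There is a $c_m>0$, depending only on $m$ and $K$, such that for all sufficiently large $n$ the price of $\hat h$ on $\{\sigma^2I:\sigma>0\}$ is at least $c_m\log n$.

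*Proof.* See Example 4.

The upper bounds in Theorem 1 rest on the following result, which needs neither stationarity nor nonnegative correlation.

*Theorem 4.* Let $Z_0,\dots,Z_r$ be independent, with common mean $f$ and an arbitrary common covariance matrix. Let $P_0\le\dots\le P_J=I$ be any nested orthogonal projections, with $J\ge1$ and $P_j=I$ for $j>J$. Put

$$U_j=E\|P_j(Z_0-f)\|^2,\qquad \Lambda=\max_{\|u\|=1}\operatorname{var}\langle Z_0,u\rangle .$$

For every $j$, the estimator (3.3) satisfies, with an absolute constant $C$,

$$E\|\tilde f-f\|^2\le C\big(\|f-P_jf\|^2+U_j+\Lambda\big)\qquad\text{if } r=2,\ q=0, \tag{4.1}$$

$$E\|\tilde f-f\|^2\le C\big(\|f-P_jf\|^2+U_{j+q}+\Lambda\lceil J/q\rceil\big)\qquad\text{if } r=1,\ q\ge1. \tag{4.2}$$

*Proof.* See the Appendix.

*Remarks.*

1. The number three arises as follows. An independent curve reproduces a given noise pattern of norm $s$ with probability of order at most $\Lambda/s^2$. Mistaking the pattern for signal costs $s^2$. With one confirming curve, each doubling of $s$ can therefore add a multiple of $\Lambda$ to the risk. With two confirming curves the probability is squared, and the contributions are summable.

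2. The need for a third curve comes from assuming only two moments. Suppose that, for some $p>2$ and $B<\infty$, we have $E|\langle\varepsilon_1,u\rangle|^p\le B\,(E\langle\varepsilon_1,u\rangle^2)^{p/2}$ for all $u$, as holds for Gaussian errors. Then two curves, with $r=1$ and $q=0$, give (2.3) on $\mathcal C$ with $\Gamma$ depending only on $K$, $p$, and $B$. This is verified after the proof of Theorem 4.

3. The sign condition in (2.1) cannot simply be dropped. If all stationary correlations are allowed, the price of every estimator is at least $cn^2$, however large $m$ is. See Example 1.

4. By Theorem 3, no fixed number of curves gives the two standard criteria a bounded price. They average over pairs of curves, so a chance agreement within one pair can determine the bandwidth.

## 5. LEAST FAVORABLE EXAMPLES

We begin with three bounds. First,

$$\|A_h\phi_k-\phi_k\|\le C(hk)^2. \tag{5.1}$$

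In rows where the weights are symmetric, this follows from Taylor's formula. The other rows involve only points within $Ch$ of an endpoint, where $|\phi_k'|\le Chk^2$.

Second, suppose that $\eta$ is centered with covariance function $\cos\pi k(x-x')$, where $1\le k\le n$. The variance of $(A_h\eta)_i$ is the squared modulus of $\sum_l(A_h)_{il}\exp(\sqrt{-1}\,\pi kx_l)$. Partial sums of these exponentials have modulus at most $n/k$. By (2.2), each row of $A_h$ has maximum and total variation at most $C/b$. Summation by parts gives

$$E\|A_h\eta\|^2\le\min\{1,\ C/(hk)^2\}. \tag{5.2}$$

Third, (2.2) shows that

$$E\|A_h\eta\|^2\le C/h\quad\text{if }\eta\text{ is centered with covariance } nI. \tag{5.3}$$

In particular, $M^*(0,nI)\le C$.

The next lemma uses a rare outlier, a familiar device in lower bounds for mean estimation (see, e.g., Devroye, Lerasle, Lugosi, and Oliveira 2016). Inequalities between matrices refer to the positive semidefinite order.

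*Lemma 1.* If $T$ has price $\Gamma$ on $\mathcal D$ and $\Sigma\in\mathcal D$, then (2.3) also holds for every centered error distribution $Q$ with covariance $\Sigma_Q\le\Sigma$.

*Proof.* The mixture $(1-p)Q+pN\big(0,\Sigma_Q+(\Sigma-\Sigma_Q)/p\big)$ has covariance $\Sigma$. The risk under this mixture is at least $(1-p)^m$ times the risk under $Q$. Let $p\to0$. ∎

*Example 1 (One curve, and negative correlation).* Let $T$ have finite price on $\mathcal C$. Apply Lemma 1 with $Q$ concentrated at 0 and $\Sigma=\sigma^2I$. Since $M^*\le\sigma^2/m$, letting $\sigma\to0$ shows that $T(g,\dots,g)=g$ for every $g$. When $m=1$, it follows that $T=y_1$. Its risk at $f=0$ and $\Sigma=nI$ is $n$, so $\Gamma_{1,n}(\mathcal C)\ge cn$ by (5.3).

For Remark 3, let $m$ be arbitrary, $f=0$, and $g_i=(-1)^i$. Let each error equal $g$ with probability $m/(m+1)$ and $-mg$ otherwise. The covariance function is $m\cos\pi n(x-x')$, so $M(1/4)\le C/n^2$ by (5.2). All $m$ curves equal $g$ with probability at least $1/e$, and the loss is then 1.

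For two curves we accumulate such coincidences over many scales.

*Lemma 2.* Let $m=2$ and $nI\in\mathcal D$. Let $\xi_1,\dots,\xi_N$ be independent, symmetric, finitely valued random vectors that lie in mutually orthogonal subspaces and satisfy $\operatorname{cov}(\sum_j\xi_j)\le nI$. Suppose that, for some $B>0$ and each $j$, there is a $\Sigma_j\in\mathcal D$ with

$$\operatorname{cov}\Big(\sum_{k\ne j}\xi_k\Big)\le\Sigma_j,\qquad M^*(g,\Sigma_j)\le\|g\|^2/B\quad\text{for each nonzero value }g\text{ of }\xi_j .$$

Then

$$\Gamma_{2,n}(\mathcal D)\ge c\min\Big\{B,\ \sum_j\sum_g\Pr(\xi_j=g)^2\|g\|^2\Big\}.$$

*Proof.* Let $T$ have price $\Gamma\le B/4$. Take $f=0$, and let the two errors be independent copies of $\sum_j\xi_j$. For $g\neq0$, let $F_{j,g}$ be the event that both copies of $\xi_j$ equal $g$.

Given $F_{j,g}$, the curves are independent, with mean $g$ and errors distributed as $\sum_{k\ne j}\xi_k$. Lemma 1 therefore yields $E(\|T-g\|^2\mid F_{j,g})\le\|g\|^2/4$. If $\Pi_j$ is the projection onto the $j$th subspace, the triangle inequality gives

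$$E(\|\Pi_jT\|^2\mid F_{j,g})\ge\|g\|^2/4 .$$

For fixed $j$ the events $F_{j,g}$ are disjoint. Hence

$$E\|T\|^2\ge\sum_jE\|\Pi_jT\|^2\ge\frac14\sum_j\sum_g\Pr(\xi_j=g)^2\|g\|^2 .$$

The left side is at most $C\Gamma$, by Lemma 1 and (5.3). ∎

*Example 2 (Two curves, unknown correlation).* Let $R$ be the largest integer with $R^{3R+2}\le n$. For large $n$ we have $R\ge4$ and $R\asymp\log n/\log\log n$. For $j=1,\dots,R$, put

$$N_j=R^{j+1},\qquad E_j=\{R^{2j}l:\ N_j<l\le2N_j\}.$$

These are disjoint subsets of $\{1,\dots,n-1\}$. Let $\xi_j=\pm\sqrt{N_j}\,\phi_k$, with the sign and the index $k\in E_j$ chosen uniformly. Then $\operatorname{cov}(\xi_j)=\sum_{k\in E_j}\phi_k\phi_k^{\mathsf T}$, so the covariance of the sum is at most $nI$. Each $j$ contributes $1/2$ to the double sum in Lemma 2.

To construct $\Sigma_j$, use the Fejér kernel

$$F_L(t)=\sum_{|l|<L}(1-|l|/L)\cos\pi lt\ \ge\ 0,$$

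and let $\Sigma_j$ have covariance function

$$2\sum_{k\ne j}F_{4N_k}\big(R^{2k}(x-x')\big). \tag{5.4}$$

This function is stationary and nonnegative, so $\Sigma_j\in\mathcal C$. For $k\neq j$ and $\nu\in E_k$, it contains $\cos\pi\nu(x-x')$ with coefficient at least 2. As a covariance, $2\cos\pi\nu(x-x')$ dominates $\phi_\nu(x)\phi_\nu(x')$. Thus $\Sigma_j\ge\operatorname{cov}(\sum_{k\ne j}\xi_k)$.

Let $g$ be a value of $\xi_j$, and take $h=R^{-3j-2}\in H$. By (5.1), the squared bias is at most $CN_j/R^4$. All frequencies in (5.4) are at most $n$. By (5.2), the $k$th summand therefore contributes to the variance at most

$$C\min\{N_k,\ 1+1/(hR^{2k})\}.$$

Use the first bound for $k<j$ and the second for $k>j$. The total is at most $C(R^j+R)$, and so

$$M^*(g,\Sigma_j)\le CR^j=C\|g\|^2/R .$$

Lemma 2 gives $\Gamma_{2,n}(\mathcal C)\ge cR$, as required.

*Example 3 (Two curves, known covariance).* By rescaling, take $\sigma^2=n$. Put $R=(\log n)^{5/9}$. For $1\le j\le\frac12\log_2n$, let $\xi_j=0$ with probability $1-1/R$. Otherwise let $\xi_j=\pm(R2^j)^{1/2}\phi_k$, with the sign and the index $2^j<k\le2^{j+1}$ chosen uniformly. The covariance of the sum is at most $nI$, and each $j$ contributes $1/(2R)$ to the double sum in Lemma 2.

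Take $\Sigma_j=nI$ and $h=2^{-j-1}R^{-1/5}$, which lies in $H$ for large $n$. For a nonzero value $g$ of $\xi_j$, (5.1) and (5.3) give

$$M^*(g,nI)\le C\{R2^j(h2^j)^4+1/h\}\le CR^{-4/5}\|g\|^2 .$$

The price is therefore at least $c\min\{R^{4/5},(\log n)/R\}=c(\log n)^{4/9}$.

*Example 4 (The standard criteria).* In this example constants may depend on $m$. Let $R$ be a large even integer, to be fixed below, and put $N=\lfloor\log n/(2\log R)\rfloor$. Write $\|u\|_1=n^{-1}\sum_i|u_i|$.

For $\ell=R^j$ with $1\le j\le N$, consider the blocks $\{t\ell+1,\dots,(t+1)\ell\}$, $t$ an integer, whose design points lie in $[1/4,3/4]$. For large $n$ there are between $n/(4\ell)$ and $n/\ell$ of them. A *pulse* of length $\ell$ equals $n/\ell$ on one half of such a block, $-n/\ell$ on the other half, and zero elsewhere. It satisfies $\|g\|_1=1$ and $\|g\|^2=n/\ell\ge\sqrt n$. Pulses on distinct blocks, of equal or different lengths, are orthogonal. Since $\|W_hg\|_1\le1$ and $g$ sums to zero, (2.2) gives

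$$\max\{\|W_hg\|^2,\ |\langle g,W_hg\rangle|\}\le\max_i|(W_hg)_i|\le C\min\{n/\ell,\ n\ell/b^2\}. \tag{5.5}$$

Independently for each $j$, let $\xi_j$ be zero with probability $1/2$ and otherwise a uniformly chosen pulse of length $R^j$. Take $f=0$ and errors distributed as $\sum_j\xi_j$. Their covariance is at most $2nI$. By Lemma 1 and (5.3), it suffices to prove that $E\|A_{\hat h}\bar y\|^2\ge cN$.

The data vanish wherever $d_i\ne1$, and $\|y_a\|_1\le N$. Apart from a term free of $h$, each criterion has the form

$$G(h)=\sum_{a,a'}\alpha_{aa'}\langle A_hy_a,A_hy_{a'}\rangle+\sum_{a,a'}\beta_{aa'}\langle y_a,W_hy_{a'}\rangle+O(N^2), \tag{5.6}$$

uniformly in $h$. The coefficients depend only on $m$, and $(\alpha_{aa'})$ is positive semidefinite. For (3.2) this is immediate. For (3.1), note that

$$n^{-1}\sum_{i,l}(A_h)_{il}\,\hat c(|i-l|)=\sum_lw_l\{1+O(h)\}\hat c(|l|)=m^{-1}\sum_a\langle r_a,W_hr_a\rangle+O(N^2),$$

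because $hw_l\le C/n$ and $\sum_l|\hat c(|l|)|\le CnN^2$.

Suppose that $A_h$ and $W_h$ are replaced by $I$, that $y_1=y_2=g$, and that all other curves vanish. The two sums in (5.6) then total $-\kappa\|g\|^2$, where $\kappa=8/m^3$ for (3.1) and $\kappa=2/\{m(m-1)^2\}$ for (3.2).

Fix $\ell=R^j$, and let $F_j$ be the event on which the following hold:

- Units 1 and 2 have the same pulse $g$ of length $\ell$, and no other unit has a pulse of that length.
- The supports of $g$ and of all remaining pulses in the sample are pairwise at least $n^{3/4}$ indices apart.

Given the first condition, the second fails with probability $O(N^2n^{-1/4})$. Hence $\Pr(F_j)\ge c\ell/n$. The events $F_j$ are disjoint. We now work on $F_j$, with $n$ large.

If $b>n^{2/3}$, then (2.2) and (5.6) give $G(h)\ge-CN^2n^{1/3}=-o(n/\ell)$. If $b\le n^{2/3}$, then $A_h$ and $W_h$ agree on the pulses, and distinct smoothed pulses have disjoint supports. The sums in (5.6) therefore split into contributions of single pulses. Summing (5.5) over the lengths gives

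$$G(h)\ge-Cn/b-o(n/\ell).$$

At $b=\ell R^{-1/3}$, smoothing changes $g$ only near its three jumps, so $\|W_hg-g\|^2\le CR^{-1/3}n/\ell$. By (5.5), the other pulses together contribute at most $CR^{-1/3}n/\ell$. These constants do not depend on $R$. We may thus fix $R$ so large that $G(h)\le-\kappa n/(2\ell)$ at this bandwidth. It follows that $n\hat h\le C_1\ell$ for a constant $C_1\ge1$.

For $|\omega|\le1/(2C_1\ell)$, the weights at $\hat h$ then satisfy $\sum_lw_l\cos l\omega\ge1/2$. On the same range, the Fourier transform of $g$ on the integers has modulus

$$\frac n\ell\cdot\frac{2\sin^2(\ell\omega/4)}{|\sin(\omega/2)|}\ \ge\ cn\ell|\omega| .$$

Parseval's identity gives $\|W_{\hat h}g\|^2\ge cn/\ell$. Since the smoothed pulses have disjoint supports, $\|A_{\hat h}\bar y\|^2\ge cn/\ell$ on $F_j$. Each of the $N$ events therefore adds at least $c$ to the risk, which proves Theorem 3.

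## 6. DISCUSSION

Replication gives a guarantee that is free of the smoothness of $f$, the range of the nonnegative correlation, and the tails of the errors. Three curves are enough for this, although the criteria in common use do not achieve it.

Our results concern worst cases and orders of magnitude. The least favorable functions and distributions vary with $n$, and the errors in the examples are stationary only in the second-order sense of (2.1). The lower bounds thus do not conflict with optimality theorems for a fixed function and a fixed error process. The constants have not been optimized, and we do not claim that (3.4) outperforms cross-validation on small, nearly Gaussian data sets. The best constant for each $m\ge3$, and the extension to unequally spaced designs, remain open.

## APPENDIX: PROOFS OF THE UPPER BOUNDS

*Proof of Theorem 4.* We may assume that $j\le J$. We may also assume that $\Lambda>0$, since otherwise $\tilde f=f$ almost surely. Put $\beta=\|f-P_jf\|$ and

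$$\delta_k=\|(P_k-P_j)Z_0\|\quad(k\ge j),\qquad \Delta=\max\{\delta_k:\ j<k\le J,\ \delta_k>4S_k\},$$

where an empty maximum is 0. Both $\delta_k$ and $S_k$ are nondecreasing in $k$.

If $\hat\jmath\le j$, then $\|\tilde f-P_jZ_0\|\le4S_j$. If $\hat\jmath>j$, the minimality of $\hat\jmath$ gives a $k$ with $\hat\jmath\le k\le J$ and

$$\delta_k\ge\|(P_k-P_{\hat\jmath-1})Z_0\|>4S_k,$$

so that $\|\tilde f-P_jZ_0\|=\delta_{\hat\jmath}\le\Delta$. Since $ES_j^2\le2rU_{j+q}$ and $U_j\le U_{j+q}$, we obtain

$$E\|\tilde f-f\|^2\le C(\beta^2+U_{j+q}+E\Delta^2). \tag{A.1}$$

Condition on $Z_0$. Let $s_0=4(\beta^2+\Lambda)^{1/2}$, and let $s$ run over those of the numbers $s_0,2s_0,4s_0,\dots$ that are smaller than $\delta_J$. For each such $s$, let $k(s)$ be the first $k$ with $\delta_k>s$, and put

$$u=(P_{k(s)+q}-P_j)Z_0 .$$

This vector depends only on $Z_0$, and $\|u\|=\delta_{k(s)+q}>s$.

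Suppose that $s<\Delta\le2s$. Then some $k\ge k(s)$ has $S_k<\delta_k/4\le s/2$, and hence $S_{k(s)}<s/2$. For each $a\ge1$ it follows that

$$\langle Z_a-f,u\rangle\ge\|u\|^2-S_{k(s)}\|u\|-\beta\|u\|\ge\|u\|^2/4 .$$

Chebyshev's inequality and the independence of $Z_1,\dots,Z_r$ give

$$\Pr(s<\Delta\le2s\mid Z_0)\le\big(16\Lambda/\delta_{k(s)+q}^2\big)^r, \tag{A.2}$$

and consequently

$$E(\Delta^2\mid Z_0)\le s_0^2+\sum_s4s^2\big(16\Lambda/\delta^2_{k(s)+q}\big)^r .$$

For $r=2$, the sum is at most $C\Lambda^2\sum_ss^{-2}\le C\Lambda$. This proves (4.1).

For $r=1$, divide $\{1,\dots,J\}$ into $\lceil J/q\rceil$ intervals of at most $q$ integers. Consider the values of $s$ for which $k(s)$ lies in a given interval, with right endpoint $\bar k$. They satisfy $s<\delta_{\bar k}\le\delta_{k(s)+q}$. Since they belong to a geometric progression with ratio 2, the sum of $s^2/\delta^2_{k(s)+q}$ over them is at most $4/3$. Adding over the intervals proves (4.2). ∎

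Under the moment condition of Remark 2, with $r=1$ and $q=0$, Markov's inequality replaces the right side of (A.2) by $B(16\Lambda/s^2)^{p/2}$. The series again converges geometrically, so (4.1) holds with a constant depending on $p$ and $B$. The proof of Theorem 1 below then gives the remark.

We next compare the terms in Theorem 4 with the MASE of the kernel estimator. Let $V(\ell)$ be the variance of the average of $\ell$ consecutive errors on one unit.

*Lemma A.1.* Let $\Sigma\in\mathcal C$, $h\in H$, and $\ell_0=\lfloor b/4\rfloor+1$. Let $j$ be the least integer with $2^j\ge8/h$. Then

$$M(h)\ge\|f-A_hf\|^2+cV(\ell_0)/m, \tag{A.3}$$

and, for every integer $q\ge0$,

$$E\|P_{j+q}\varepsilon_1\|^2\le C4^qV(\ell_0),\qquad \max_{\|u\|=1}\operatorname{var}\langle\varepsilon_1,u\rangle\le16V(\ell_0). \tag{A.4}$$

*Proof.* Every row of $A_h$ has $\ell_0>b/4$ consecutive entries that are at least $c/b$. All weights and covariances are nonnegative, so (A.3) follows.

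The standard deviation $\ell V(\ell)^{1/2}$ of a sum of $\ell$ consecutive errors is subadditive in $\ell$. It is also nondecreasing, because $\rho\ge0$. Hence, for $\ell\le\ell'\le n$,

$$V(\ell')\le4V(\ell),\qquad V(\ell)\le(\ell'/\ell)^2V(\ell'). \tag{A.5}$$

Extend $\varepsilon_1$ by even reflection about $x=0$ and $x=1$ to a sequence of period $2n$. Take its moving average of length $\ell=\max\{1,\lfloor n/2^{j+q}\rfloor\}$. For $k<\min\{n,2^{j+q}\}$, this filter has gain at least $2/\pi$ at frequency $\pi k/n$. Each window consists of at most two runs of consecutive errors, each of length at most $\ell$. Its average thus has variance at most $4V(\ell)$. Parseval's identity yields

$$E\|P_{j+q}\varepsilon_1\|^2\le\pi^2V(\ell).$$

Since $\ell_0/\ell\le9\cdot2^q$, (A.5) gives the first part of (A.4).

For the second part, split the indices into two consecutive halves. The largest eigenvalue of $\Sigma$ is at most the sum of the largest eigenvalues of the two diagonal blocks. Bounding these by row sums gives

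$$\lambda_{\max}(\Sigma)\le2\sigma^2\sum_{|l|<n/2}\rho(l/n)\le4\sigma^2\sum_{|l|<n}(1-|l|/n)\rho(l/n)=4nV(n).$$

The maximum in (A.4) equals $\lambda_{\max}(\Sigma)/n$, and $V(n)\le4V(\ell_0)$. ∎

The next lemma is a strong converse inequality in the sense of Ditzian and Ivanov (1993). The main work is at the boundary, where we use the hole-filling argument of Widman (1971).

*Lemma A.2.* If $h\in H$ and $b>8$, then for every $f$,

$$\sum_{k=0}^{n-1}\min\{1,hk\}^4\langle f,\phi_k\rangle^2\le C\|f-A_hf\|^2 .$$

*Proof.* Let $f^e$ be the reflected extension of $f$, with period $2n$. For $1\le i\le n$, define

$$(Lf)_i=\sum_{l=1}^nw_{i-l}(f_i-f_l),\qquad(\tilde Lf)_i=\sum_{l\in\mathbb Z}w_{i-l}(f_i-f^e_l).$$

Since $(Lf)_i=d_i(f-A_hf)_i$, we have $\|Lf\|\le\|f-A_hf\|$.

The vector $\phi_k$ is an eigenvector of $\tilde L$, with eigenvalue

$$\mu_k=\sum_lw_l\{1-\cos(\pi kl/n)\}.$$

Put $\nu=\lfloor b/4\rfloor$. If $hk\ge8$, then (2.2) and the formula for the Dirichlet kernel give $\mu_k\ge(c/b)(2\nu+1-n/k)\ge c$. If $hk<8$, the terms with $1\le l\le b/8$ give $\mu_k\ge c(hk)^2$. It therefore suffices to show that $\|\tilde Lf\|\le C\|Lf\|$.

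For the rest of the proof, $|\cdot|$ is the Euclidean norm and $u\cdot v$ the Euclidean inner product. For a set $B$ of indices, define

$$\operatorname{osc}(u;B)^2=\min_\gamma\sum_{i\in B}(u_i-\gamma)^2,\qquad \mathcal E(u;B)=\sum_{i<l;\ i,l\in B}w_{l-i}(u_i-u_l)^2 .$$

Put $p=\lceil b\rceil$. The operator $\tilde L-L$ acts separately on the first $p$ and the last $p$ coordinates. On each of these sets it annihilates constants and has norm at most 2. By symmetry, it remains to prove that

$$\operatorname{osc}(f;B_1)\le C|Lf|,\qquad B_1=\{1,\dots,p\}. \tag{A.6}$$

Partition $\{1,\dots,n\}$ into consecutive blocks $B_1,\dots,B_N$, $N\ge2$, with lengths in $[p,2p)$. Nonzero weights join only indices in the same block or in adjacent blocks. For every $u$,

$$\operatorname{osc}(u;B_k\cup B_{k+1})^2\le C\,\mathcal E(u;B_k\cup B_{k+1}). \tag{A.7}$$

To see this, cut the union into a bounded number of intervals with lengths between $\lceil\nu/4\rceil$ and $2\lceil\nu/4\rceil-1$. The union $B$ of two neighboring intervals has at least $cb$ points and diameter at most $\nu$, so all weights within it are at least $c/b$. The identity

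$$\sum_{i<l;\ i,l\in B}(u_i-u_l)^2=(\#B)\operatorname{osc}(u;B)^2$$

gives the inequality on $B$. Comparing the means of successive intervals then gives (A.7).

Let $z$ equal $f$ minus its mean over $B_1$ on that block, and zero elsewhere. The symmetric matrix $L$ has only constants in its null space, and $z$ sums to zero. Hence $Lu=z$ for some $u$. Now

$$|z|^2=z\cdot f=u\cdot Lf\le\operatorname{osc}(u;\{1,\dots,n\})\,|Lf| .$$

Thus (A.6) follows once the last oscillation is shown to be at most $C|z|$.

Put $o_k=\operatorname{osc}(u;B_k\cup B_{k+1})$ and $T_k=\mathcal E(u;B_k\cup\dots\cup B_N)$, with $T_k=0$ for $k>N$. By (A.7),

$$T_1=z\cdot u\le|z|\,o_1\le C|z|\,T_1^{1/2},$$

so $T_1\le C|z|^2$. For $1\le k<N$, let $\gamma$ be the mean of $u$ on $B_k\cup B_{k+1}$. Summing $(u_i-\gamma)(Lu)_i=0$ over $B_{k+1}\cup\dots\cup B_N$ gives

$$T_{k+1}=-\sum_{i\in B_{k+1}}\sum_{l\in B_k}w_{i-l}(u_i-\gamma)(u_i-u_l)\le2o_k^2\le C(T_k-T_{k+2}).$$

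Since $T_{k+2}\le T_{k+1}$, we get $T_{k+2}\le\{C/(1+C)\}T_k$. By (A.7), then, $o_k\le C\theta^k|z|$ for some $\theta<1$ depending only on $K$.

The means of $u$ on $B_k$ and $B_{k+1}$ differ by at most $2o_k/\sqrt p$. Subtract from $u$ its mean on $B_N$. The restriction of the result to $B_k$ has norm at most $C\theta^k|z|$. Summing squares over $k$ completes the proof. ∎

*Proof of the Upper Bounds in Theorem 1.* When $m=1$, the risk of $y_1$ is $\sigma^2$. By (A.3), $M(h)\ge cV(\ell_0)\ge c\sigma^2/n$, so the price is at most $Cn$.

Let $m\ge2$. Choose $h$ to minimize $M$, and take $j$ as in Lemma A.1. Then

$$\|f-P_jf\|^2\le C\|f-A_hf\|^2 .$$

This follows from Lemma A.2 if $b>8$, and from $P_j=I$ if $b\le8$.

For $m\ge3$, the group means have covariance $\Sigma/\lfloor m/3\rfloor$, and $\lfloor m/3\rfloor\ge m/5$. Inequality (4.1) and Lemma A.1 give $E\|\tilde f-f\|^2\le CM^*$. For $m=2$, we have $4^q\le4(\log n)^{1/2}$, and (4.2) gives

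$$E\|\tilde f-f\|^2\le C\big(4^q+\lceil J/q\rceil\big)M^*\le C\,\frac{\log n}{\log\log n}\,M^* .$$

In both cases (3.5) transfers the bound to $A_{\hat h}\bar y$. ∎

*Proof of the Upper Bound in Theorem 2.* Rescale so that $\Sigma=nI$. Then $\operatorname{var}\langle\varepsilon_1,u\rangle=\|u\|^2$, and (A.3) gives

$$M(h)\ge\|f-A_hf\|^2+c/h. \tag{A.8}$$

Put $t=(\log n)^{5/9}$. For $1\le j\le J$, define

$$Q_j=P_j-P_{j-1},\qquad z_j=Q_jy_1,\qquad \tau_j=\min\{t2^j,2n\}\ge2^j .$$

Let $\hat z_j=z_j$ if $\|z_j\|^2>\tau_j$ and $\|Q_j(y_1-y_2)\|\le\|z_j\|/2$, and let $\hat z_j=0$ otherwise. Use the pilot $\tilde f=P_0y_1+\sum_j\hat z_j$ in (3.4).

We always have $\|\hat z_j-z_j\|\le\tau_j^{1/2}+2\|Q_j(y_1-y_2)\|$, so $E\|\hat z_j-Q_jf\|^2\le C\tau_j$.

Suppose now that $16\|Q_jf\|^2\le\tau_j$. Retaining $z_j$ forces $\langle\varepsilon_2,z_j\rangle\ge\|z_j\|^2/4$. Given $y_1$, this has probability at most $16/\|z_j\|^2$. Therefore

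$$E\|\hat z_j\|^2\le16\Pr(\|z_j\|^2>\tau_j)\le C2^j/\tau_j .$$

Combine the two cases and use $\sum_j2^j/\tau_j\le J/t+2$. This yields

$$E\|\tilde f-f\|^2\le C\Big\{1+\frac Jt+\sum_j\min(\|Q_jf\|^2,\tau_j)\Big\}.$$

Fix $h\in H$. If $b\le8$, the last sum is at most $Cn(1+\log t)$, while $M(h)\ge cn$. If $b>8$, the terms with $2^j\le t^{-1/5}/h$ total at most $2t^{4/5}/h$. By Lemma A.2, the remaining terms total at most $Ct^{4/5}\|f-A_hf\|^2$. In either case (A.8) shows that

$$E\|\tilde f-f\|^2\le C(t^{4/5}+J/t)M(h)\le C(\log n)^{4/9}M(h).$$

An application of (3.5) completes the proof. ∎
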